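\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\V}{\mathbb{V}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xs}{X^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\Vert #1\Vert_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\begin{document}
\title{Low-Rank Matrix Completion in Every Basis\\ via Mixed-Basis Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to one logarithmic factor, how the conditioning of a sensing basis affects low-rank matrix completion. For an arbitrary basis, we show that a $\mu$-incoherent $n\times n$ matrix of rank $r$ is recovered exactly from $\widetilde{\mathcal O}(\mu\chi nr)$ random coefficients. Here $\chi$ is the largest product of the norms of a basis element and its dual. It is at most $\sqrt{\kappa_H}$, where $\kappa_H$ is the condition number of the basis correlation matrix, and it is often far smaller. No sub-Gaussianity, correlation condition or joint incoherence is assumed. The algorithm, Mixed-Basis Descent (MBD), solves polynomially many convex programs and moves along the \emph{sum} of the gradient and the dual-basis pseudo-gradient. The descent produced by the former absorbs the variance of the latter. Two lower bounds complete the picture: (i) in the worst case every estimator needs $\Omega(\mu\sqrt{\kappa_H}\,nr\log n)$ coefficients; (ii) nuclear norm minimization can need $\Omega(\kappa_Hnr)$, up to a constant fraction of all coefficients, even when $\mu$ and $\chi$ are bounded. Euclidean distance matrix completion is the case $\kappa_H=n$, $\chi\le\sqrt2$.
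\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} $n\times n$ matrix of rank $r$ has about $nr$ degrees of freedom. By a theorem of Gross \cite{Gross}, it can be recovered from about $nr\log^2n$ random coefficients in any orthonormal basis to which it is incoherent. In applications the measuring device dictates the basis, and it is seldom orthonormal. Squared distances between points, values of a spectrogram, and outcome probabilities of qubit-by-qubit measurements all lead to bases whose correlation matrices have condition number at least $n$. Orthogonalizing does not help, since each new coefficient involves old ones that were never observed. The first example, Euclidean Distance Matrix Completion (EDMC), has received several tailored analyses \cite{TL1,SCT,LiSun}. This paper treats all bases at once.

\subsection{Preliminaries and Motivations}
Let $\V$ be an $L$-dimensional subspace of the space $\mathcal S(n)$ of real symmetric matrices, with basis $\{\omega_\alpha\}_{\alpha=1}^L$. Its correlation matrix is $H_{\alpha\beta}=\ip{\omega_\alpha}{\omega_\beta}$, and $\kappa_H=\lambda_{\max}(H)/\lambda_{\min}(H)$. The dual basis $\{\nu_\alpha\}\subset\V$ is defined by
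\begin{equation}\label{eq:dual}
X=\sum_\alpha\ip{\omega_\alpha}{X}\nu_\alpha,\qquad X\in\V.
\end{equation}
We observe $\ip{\omega_\alpha}{\Xs}$ for $m$ random indices and wish to find the rank-$r$ matrix $\Xs\in\V$.

A residual $e=\ip{\omega_\alpha}{X-\Xs}$ suggests two search directions. The gradient $e\omega_\alpha$ comes from least squares, and its mean is distorted by $H$. The pseudo-gradient $e\nu_\alpha$ has mean proportional to $X-\Xs$, but lacks the least-squares structure. Li and Sun \cite{LiSun} proved that the second direction solves EDMC, in an algorithm called Asymmetric Projected Gradient Descent (APGD), and found it unstable when samples are scarce. They asked how recovery algorithms should be designed for ill-conditioned bases that are neither orthonormal nor sub-Gaussian, and whether EDMC is exceptional among them. We study the following quantitative form of their question.

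\textbf{Q:} \textit{Which feature of a basis controls the number of random coefficients needed to recover an incoherent low-rank matrix, and which search direction attains this number?}

The direction turns out to be a weighted sum of the two above, and the feature is
\begin{equation}\label{eq:chi}
\chi:=\max_\alpha\nF{\omega_\alpha}\nF{\nu_\alpha}=\max_\alpha\sqrt{H_{\alpha\alpha}(H^{-1})_{\alpha\alpha}}\le\sqrt{\kappa_H}.
\end{equation}
Geometrically, $1/\chi$ is the sine of the smallest angle between a basis element and the span of the others.

\subsection{Related Work}
The general theorem of Gross \cite{Gross} concerns Nuclear Norm Minimization (NNM). Unless all basis elements have small spectral norm, it assumes \emph{joint} incoherence of the sign matrix of $\Xs$. For the entry basis, Chen \cite{Chen} removed that assumption, and Cai, Lu and You \cite{CLY} recently obtained a comparable rate with non-convex methods. Cand\`es and Tao \cite{CT} proved the lower bound $\mu nr\log n$.

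For EDMC, the dual basis was introduced by Tasissa and Lai \cite{TL1} and computed in \cite{LT}. Smith, Cai and Tasissa \cite{SCT} proposed the pseudo-gradient, and Li and Sun \cite{LiSun} analyzed its factored form without sample splitting.

The closest result for general bases is \cite[Thm.~1]{TL2}. For a unit-norm basis it assumes joint incoherence and a correlation condition, and its sample bound contains a factor of at least $\lambda_{\min}(H)^{-3}$. For such a basis $\chi\le\lambda_{\min}(H)^{-1/2}$. For sparse vectors, dual frames appear in the oblique pursuits of Lee, Bresler and Junge \cite{LBJ} and in the work of Kueng and Gross \cite{KG}. The latter bound carries a condition number on top of primal and dual coherence, and the matrix case is left there for future work. Table~\ref{tab} summarizes the matrix results.

Our proof borrows several tools. These are dual averaging \cite{Nes}, matrix exponentiated gradients \cite{TRW} with local-norm bounds \cite{HKS}, the influence function of Catoni and Minsker \cite{Cat,Min}, and restarts \cite{ANW}. Correcting a primal fit with an inverse covariance is also the idea behind the debiased Lasso \cite{JM}.

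\begin{table}[t]
\centering
\caption{Sample bounds for exact recovery. Each work defines its own coherence $\mu$; $\kappa$ measures the conditioning of $\Xs$.}
\label{tab}
\begin{tabular}{llll}\hline
Method & Basis & Incoherence & Number of samples\\\hline
NNM \cite{Gross} & orthonormal & joint & $\mu nr\log^2n$\\
NNM \cite{TL2} & unit norm, correlation condition & joint & $\lambda_{\min}(H)^{-3}\mu nr\log^2n$ or more\\
Riemannian descent \cite{CLY} & entries & standard & $\mu nr\log n\log(n\kappa)$\\
APGD \cite{LiSun} & distances & standard & $\mu^2\kappa^2nr^3\log n$\\
MBD \textbf{(this work)} & arbitrary & standard, primal and dual & $\mu\chi nr\log^2(n\chi\kappa)$\\
Lower bound \textbf{(this work)} & worst case & standard, primal and dual & $\mu\chi nr\log n$\\\hline
\end{tabular}
\end{table}

\subsection{Major Contributions and Organization}
\begin{itemize}
\item We prove exact and stable recovery in every basis and under every sampling law with full support (Theorem~\ref{thm:main}). Up to logarithms, it suffices to sample each coefficient at the geometric mean of its primal and dual leverage scores. Uniform sampling gives the rate $\widetilde{\mathcal O}(\mu\chi nr)$ (Corollary~\ref{cor:sqrt}).
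\item We show that no estimator improves the dependence on $\mu$, $r$, $n$, $\chi$ or $\kappa_H$ by more than logarithms (Theorem~\ref{thm:lower}). We also show that NNM does not attain this rate, and can miss it by a factor of nearly $n/r$ (Theorem~\ref{thm:nnm}).
\end{itemize}

\textit{Organization:} Section~\ref{sec:main} gives the algorithm, the theorems and the two lemmas behind the upper bound. Section~\ref{sec:ex} treats three concrete bases, and Section~\ref{sec:end} concludes. Proofs are in the appendices.

\textit{Notation:} $\Vert\cdot\Vert$, $\nF{\cdot}$ and $\Vert\cdot\Vert_*$ are the spectral, Frobenius and nuclear norms. $\mathcal T_r$ is a best rank-$r$ approximation in $\mathcal S(n)$, and $\mathcal P_{\mathbb W}$ is the orthogonal projection onto a subspace $\mathbb W\subset\mathcal S(n)$. If the columns of $V$ are an orthonormal basis of the range of $Y$, then $\T(Y)=\{VW^T+WV^T\}$ is the tangent space at $Y$. We write $x\lesssim y$ for an inequality up to a universal constant. Throughout, $n\ge3$ and $0<\delta\le1/2$.

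\section{Mathematical Setup and Main Result}\label{sec:main}
Write $\Xs=\sum_{k=1}^r\lambda_ku_ku_k^T\in\V$, with orthonormal $U=[u_1,\dots,u_r]$ and $\sigma_r=\min_k|\lambda_k|>0$. We call $\Xs$ \emph{$\mu$-incoherent}, $\mu\ge1$, if
\begin{equation}\label{eq:inc}
\nF{CU}^2\le\frac{\mu r}{n}\nF{C}^2\qquad\text{for all }C\in\{\omega_\alpha,\nu_\alpha\}_{\alpha=1}^L.
\end{equation}
One may always take $\mu\le n/r$. Non-symmetric and Hermitian matrices are covered by the embeddings
\[
X\mapsto\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad X\mapsto\begin{bmatrix}\operatorname{Re}X&-\operatorname{Im}X\\\operatorname{Im}X&\operatorname{Re}X\end{bmatrix},
\]
which double $n$ and $r$ and preserve $\chi$ and $\kappa_H$. For $X=U\Sigma V^T\in\R^{n\times n}$, condition \eqref{eq:inc} holds once $\nF{C^TU}^2$ and $\nF{CV}^2$ both obey the stated bound.

The indices $\alpha_t$ are drawn independently from a law $\pi$ with all $\pi_\alpha>0$. The algorithm is given positive numbers $a_\alpha\ge\nF{\omega_\alpha U}$ and $b_\alpha\ge\nF{\nu_\alpha U}$. Set
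\begin{equation}\label{eq:Gamma}
\Gamma=\max_\alpha\frac{a_\alpha b_\alpha}{\pi_\alpha},\qquad A_\alpha=\frac{\omega_\alpha}{a_\alpha},\qquad D_\alpha=\frac{a_\alpha\nu_\alpha}{\Gamma\pi_\alpha},\qquad \Theta=\max\{1,\max_\alpha\nF{A_\alpha}\},
\end{equation}
and $\mathcal C=\{A_\alpha,D_\alpha\}_{\alpha=1}^L\subset\V$. By \eqref{eq:dual},
\begin{equation}\label{eq:pair}
\nF{CU}\le1\quad(C\in\mathcal C),\qquad\quad \E_{\alpha\sim\pi}\ip{A_\alpha}{X}\ip{D_\alpha}{X}\ge\frac{\nF{X}^2}{\Gamma}\quad(X\in\V).
\end{equation}
The second relation is an equality here, but only \eqref{eq:pair} will be used. Taking $X=\Xs$ shows that $\Gamma\ge1$.

The observations are $y_t=\ip{\omega_{\alpha_t}}{\Xs}+a_{\alpha_t}\xi_t$. The noise satisfies $|\xi_t|\le\zeta$ and has mean zero given $\alpha_t$ and the past. The algorithm knows a bound $\varepsilon_0\ge\nF{\Xs}$. For exact recovery it also knows $r$ and a bound $\kappa\ge\varepsilon_0/\sigma_r$.

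MBD runs in $K$ stages. A stage receives $\hat X\in\mathcal S(n)$ and $\varepsilon$ with $\nF{\hat X-\Xs}\le\varepsilon$, and halves the error. It begins by finding an incoherent substitute $P\in\mathcal S(n)$ for $UU^T$:
\begin{equation}\label{eq:P}
0\preceq P\preceq I,\qquad \nF{(I-P)\hat X}\le\varepsilon,\qquad \nF{CP}\le1\quad(C\in\mathcal C).
\end{equation}
Let $Q=I-P$. Let $\mathbb G=\{\pm2^{-j}\varepsilon_0:0\le j\le K+\lceil\log_2n\rceil\}$ and $N=|\mathbb G|$. The variables of the stage are $\theta=(M,(Z_s)_{s\in\mathbb G})$, with $M\in\R^{n\times n}$ and $Z_s\succeq0$. They represent the matrix
\[
X(\theta)=\hat X-Q\hat XQ+PM+M^TP+\sum_{s\in\mathbb G}sZ_s .
\]
Thus $M$ corrects the tangential error, while $Z_s$ carries the normal part of the eigenvalues near $s$. The variables range over the compact convex set
\[
\mathcal K=\Big\{\theta:\ X(\theta)\in\V,\ \ \nF{M}\le\varepsilon,\ \ \sum_ss^2\tr Z_s\le10\varepsilon^2,\ \ \sum_s\tr(Z_sC^2)\le5\ \ (C\in\mathcal C)\Big\}.
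\]
We use the Bregman divergence
\[
B(\theta'|\theta)=\tfrac12\nF{M'-M}^2+\sum_ss^2\tr\big(Z'_s\log Z'_s-Z'_s\log Z_s-Z'_s+Z_s\big)
\]
and the reference point $\theta_0$ with $M=0$ and $Z_s=\varepsilon^2I/(s^2nN)$. A residual $e_t$ and a direction $G_t$ define the linear functional
\begin{equation}\label{eq:f}
f_t(\theta)=-2\eta e_t\ip{PG_t}{M}+\sum_ss^2\ip{\psi(-\eta e_tG_t/s)}{Z_s},\qquad \eta=\tfrac1{52},
\end{equation}
where $\psi(x)=\log(1+x+x^2/2)$ acts on eigenvalues. To first order in $\eta$, $f_t(\theta)$ is $-\eta e_t\ip{G_t}{X(\theta)}$ plus a constant.

In the noiseless case, a final batch $\Omega$ of $m_1$ samples defines the seminorm
\[
|X|_\Omega^2=\frac1{m_1}\sum_{t=1}^{m_1}\ip{A_{\alpha_t}}{X}^2+\nF{\mathcal P_{\V^\perp}X}^2 .
\]
Since $\Xs\in\V$, the quantity $|W-\Xs|_\Omega$ is computable from the data.

\begin{algorithm}[t]
\caption{Mixed-Basis Descent}\label{alg}
\begin{algorithmic}[1]
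\STATE $\hat X_0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE Set $\hat X=\hat X_k$ and $\varepsilon=2^{-k}\varepsilon_0$. Find $P$ satisfying \eqref{eq:P}, and set $\Phi_1=B(\cdot|\theta_0)$.
\FOR{$t=1,\dots,m_0$}
\STATE $\theta_t=\argmin_{\mathcal K}\Phi_t$ and $X_t=X(\theta_t)$.
\STATE Take a fresh sample. Set $e_t=\ip{A_{\alpha_t}}{X_t}-y_t/a_{\alpha_t}$ and $G_t=A_{\alpha_t}+D_{\alpha_t}$.
\STATE $\Phi_{t+1}=\Phi_t-f_t$.
\ENDFOR
\STATE $\hat X_{k+1}=m_0^{-1}\sum_tX_t$.
\ENDFOR
\STATE (Noiseless case.) Draw $\Omega$, set $Y_0=\mathcal T_r(\hat X_K)$, and iterate $Y_{j+1}=\mathcal T_r\big(\argmin_{W\in\T(Y_j)}|W-\Xs|_\Omega\big)$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Result}
\begin{theorem}\label{thm:main}
For every basis and every $\pi$, the following hold with $m_0$ and $m_1$ chosen as in Section~\ref{sec:proof}.
\begin{enumerate}
\item[(i)] Suppose $K\ge1$ and $2^{-K}\varepsilon_0\ge2\zeta\sqrt\Gamma$. Using $m\lesssim\Gamma K\log(nK/\delta)$ samples, Algorithm~\ref{alg} returns $\hat X_K$ with $\nF{\hat X_K-\Xs}\le2^{-K}\varepsilon_0$, with probability at least $1-\delta$.
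\item[(ii)] Suppose $\zeta=0$. For a suitable $K$, Algorithm~\ref{alg} uses $m\lesssim\Gamma\log^2(n\Gamma\Theta\kappa/\delta)$ samples, and $Y_j$ converges quadratically to $\Xs$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sqrt}
In any basis, a $\mu$-incoherent matrix of rank $r$ is recovered exactly, with probability at least $1-\delta$, from
\[
m\lesssim\mu\chi\frac{rL}{n}\log^2\frac{n\chi\kappa}{\delta}\le\mu\sqrt{\kappa_H}\,nr\log^2\frac{n\chi\kappa}{\delta}
\]
uniformly random coefficients.
\end{corollary}

The next theorem shows that the square root is the correct exponent, regardless of running time.

\begin{theorem}\label{thm:lower}
Let $\mu,r,h$ be positive integers such that $4\mu rh$ divides $n$. There is a basis of $\R^{n\times n}$ with $\kappa_H=h^2$ and $h/3\le\chi\le h$, and a finite family of $4\mu$-incoherent rank-$r$ matrices with unit nonzero singular values, with the following property. From
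\[
m\le\tfrac14\,\mu\sqrt{\kappa_H}\,nr\log n
\]
uniformly random coefficients, any estimator recovers a uniformly random member of the family with probability at most $4/\sqrt n+2^{-\sqrt n/2}$.
\end{theorem}

Moreover, Corollary~\ref{cor:sqrt} cannot be obtained by a sharper analysis of NNM.

\begin{theorem}\label{thm:nnm}
Let $b\ge2$ and $r\ge1$ be integers such that $br$ divides $n$. There is a basis of $\R^{n\times n}$ with $\kappa_H=b$ and $\chi\le2$, and a $6$-incoherent rank-$r$ matrix $\Xs$ with unit nonzero singular values, with the following property. Given $m\le\kappa_Hnr/16$ uniformly random coefficients, with probability at least $3/4$ some matrix of strictly smaller nuclear norm fits the data.
\end{theorem}
For $b=n/r$, NNM therefore fails with $n^2/16$ samples, whereas MBD needs $\mathcal O(nr\log^2n)$.

Theorem~\ref{thm:main} rests on two lemmas. The first describes one stage, and the second describes Line~11.

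\begin{lemma}\label{lem:stage}
Suppose $\nF{\hat X-\Xs}\le\varepsilon$ and $\varepsilon\ge\max\{2^{-K}\varepsilon_0,\,4\zeta\sqrt\Gamma\}$. Then all programs in the stage are feasible. If $m_0\ge16000\,\Gamma\log(9nN/\delta)$, the output of the stage is within Frobenius distance $\varepsilon/2$ of $\Xs$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:stage}.\end{proof}

\begin{lemma}\label{lem:finish}
Let $\zeta=0$, $m_1\ge5\Gamma\log(8n^2/\delta)$, $c_0=\sqrt{\delta/2}/(m_1n)$ and $\varrho=c_0\sigma_r/(16\Theta)$. With probability at least $1-\delta$, for every symmetric $Y_j$ of rank at most $r$ with $\nF{Y_j-\Xs}\le\varrho$,
\[
\nF{Y_{j+1}-\Xs}\le\frac{3}{8\varrho}\nF{Y_j-\Xs}^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:finish}.\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sqrt}}\label{sec:proof}
Take $m_0=\lceil16000\,\Gamma\log(18nNK/\delta)\rceil$. We have $\nF{\hat X_0-\Xs}\le\varepsilon_0$. Apply Lemma~\ref{lem:stage} to each stage, conditionally on the earlier ones, with failure probability $\delta/(2K)$. Since $N\lesssim K+\log n$, this proves (i), with failure probability $\delta/2$.

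For (ii), apply Lemma~\ref{lem:finish} with $\delta/2$ in place of $\delta$ and the least admissible $m_1$. Take
\[
K=\lceil\log_2(32\Theta\kappa/c_0)\rceil\lesssim\log(n\Gamma\Theta\kappa/\delta).
\]
Then $\nF{Y_0-\Xs}\le2\nF{\hat X_K-\Xs}\le\varrho$, so the iterates converge quadratically. The total $Km_0+m_1$ obeys the stated bound.

For the corollary, take $\pi_\alpha=1/L$, $a_\alpha=\sqrt{\mu r/n}\,\nF{\omega_\alpha}$ and $b_\alpha=\sqrt{\mu r/n}\,\nF{\nu_\alpha}$. Then $\Gamma=\mu\chi rL/n\le\chi n^2$ and $\Theta\le\sqrt n$. \qed

\begin{remark}
Only \eqref{eq:pair} is used, so the theorem also holds for a redundant frame with any dual frame. One may even take $D_\alpha=A_\alpha$. For a unit-norm basis this gives $\Gamma=\mu rL/(n\lambda_{\min}(H))$, with no assumption on the dual basis. Corollary~\ref{cor:sqrt} also covers Bernoulli sampling, because $m$ independent uniform indices can be simulated from a uniformly random subset of size at least $m$.
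\end{remark}

\begin{remark}
Each stage solves $m_0+1$ convex programs with $\mathcal O(Nn^2)$ variables. As is usual for convex recovery guarantees, we take them to be solved exactly. MBD is not proposed as a fast solver, and unlike APGD it uses fresh samples until its last phase.
\end{remark}

\subsection{Why the Sum and Why not Either Direction Alone}
This subsection is motivation only. Let $\Delta\in\V$ be the current error and $\rho=\ip{A_\alpha}{\Delta}$. A step of size $\eta$ along either direction has a second-order cost of about $\eta^2\E\rho^2$. The first-order gain is $\eta\E\rho^2$ for the gradient and $\eta\nF{\Delta}^2/\Gamma$ for the pseudo-gradient.

Suppose the basis has unit norm and the eigenvalues of $H$ are of orders $1$ and $\chi^{-2}$. Then $\E\rho^2/\nF{\Delta}^2$ ranges from about $1/(\chi\Gamma)$ to about $\chi/\Gamma$. At the lower end the gradient is slow. At the upper end the pseudo-gradient is stable only for $\eta\lesssim1/\chi$. Either one alone therefore needs about $\chi\Gamma$ steps, which is linear in $\kappa_H$.

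The two failures occur for different errors. For the sum, the gain $\eta\E\rho^2$ covers the whole second-order cost at a constant step size. The gain $\eta\nF{\Delta}^2/\Gamma$ is left over, so about $\Gamma$ steps suffice.

\section{Examples}\label{sec:ex}
If $\V$ is the full space and the column space of $\Xs$ is uniformly random, Lemma~\ref{lem:haar} gives $\mu r\lesssim r+\log(n/\delta)$ in \emph{every} basis. For such matrices only $\chi$ has to be computed. Below, $\delta$ is a fixed negative power of $n$.

\subsection{Euclidean Distances}
Let $\V=\{X:X\mathbf 1=0\}$, $J=I-\mathbf 1\mathbf 1^T/n$, and let $\mathbf e_i$ be the coordinate vectors. For $i<j$,
\[
\omega_{ij}=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T,\qquad \nu_{ij}=-\tfrac12J(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)J,
\]
and $\kappa_H=n$ for $n\ge4$ \cite{LT}. Yet $\nF{\omega_{ij}}=2$ and $\nF{\nu_{ij}}^2\le1/2$, so $\chi\le\sqrt2$.

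If all rows of $U$ have squared norm at most $\mu r/n$, we may take $a_{ij}^2=8\mu r/n$ and $b_{ij}^2=\mu r/(2n)$. Then $\Gamma\le\mu nr$, and $\mathcal O(\mu nr\log^2(n\kappa))$ distances suffice. In this sense EDMC is not exceptional: every basis with bounded $\chi$ has the same rate.

\subsection{Spectrograms}
Let $n\ge7$ be prime, and let $S_\alpha$, $\alpha\in\mathbb Z_n^2$, be the time-frequency shifts of $\mathbb C^n$. A unit window $g$ gives $\omega_\alpha=S_\alpha gg^*S_\alpha^*$. The coefficients of $xx^*$ are the spectrogram values $|\ip{S_\alpha g}{x}|^2$.

For a uniformly random window, Lemma~\ref{lem:gabor} gives $\kappa_H\ge n$, but $\chi\lesssim\log n$ with probability $1-o(1)$. Hence a signal with uniformly random direction is recovered, up to a global phase, from $\mathcal O(n\log^4n)$ of its $n^2$ spectrogram values.

\subsection{Product Measurements of Qubits}
Let $n=2^q$, and let $\omega_\alpha$ run over the $q$-fold tensor products of the four tetrahedral projectors on $\mathbb C^2$. Then $H=H_1^{\otimes q}$ with $H_1=\frac23I+\frac13\mathbf 1\mathbf 1^T\in\R^{4\times4}$. The eigenvalues of $H_1$ are $2$ and $2/3$, and the diagonal entries of $H_1^{-1}$ equal $5/4$.

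Thus $\lambda_{\min}(H)^{-3}=(27/8)^q>n$, and the bound of \cite{TL2} exceeds the total number of coefficients. In contrast $\chi=(5/4)^{q/2}\le n^{0.161}$. A rank-$r$ state with random column space is recovered from $\widetilde{\mathcal O}(n^{1.161}r)$ outcome probabilities.

\section{Conclusion and Discussion}\label{sec:end}
The worst-case sample complexity of completing a $\mu$-incoherent matrix in a basis of condition number $\kappa_H$ is $\mu\sqrt{\kappa_H}\,nr$ up to logarithms, as long as this is below $n^2$. It is attained by adding the pseudo-gradient to the gradient. Two questions remain.
\begin{itemize}
\item Can a factored iteration along $A_\alpha+D_\alpha$ attain the same rate without sample splitting, and with a single logarithm?
\item The matrices in Theorem~\ref{thm:lower} are adapted to the basis. For a random column space, can an efficient algorithm avoid polynomial dependence on $\chi$? A result of this kind is known for sparse regression on random supports \cite{CMS}.
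\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}
\subsection{A Feasible Representation of the Ground Truth}
The matrix $UU^T$ satisfies \eqref{eq:P}, because $(I-UU^T)\hat X=(I-UU^T)(\hat X-\Xs)$. Fix any solution $P$. Since $\Vert Q\Vert\le1$,
\begin{equation}\label{eq:Q}
\nF{Q\Xs}\le2\varepsilon,\qquad \nF{CQU}\le\nF{CU}+\nF{CP}\le2\quad(C\in\mathcal C).
\end{equation}
Let $s_k\in\mathbb G$ have the sign of $\lambda_k$ and the least modulus that is at least $|\lambda_k|$. It exists because $|\lambda_k|\le\varepsilon_0$. Either $|s_k|\le2|\lambda_k|$, or $s_k$ has the smallest modulus in $\mathbb G$, and then $|s_k|\le\varepsilon/n$. With $\Delta=\Xs-\hat X$, define $\theta^\star$ by
\[
M^\star=\Delta(I-P/2),\qquad Z_s^\star=\sum_{k:\,s_k=s}\frac{\lambda_k}{s}\,Qu_ku_k^TQ\succeq0 .
\]
Then $PM^\star+M^{\star T}P=\Delta-Q\Delta Q$ and $\sum_ssZ_s^\star=Q\Xs Q$. Hence $X(\theta^\star)=\Xs$. Also $\nF{M^\star}\le\varepsilon$, and \eqref{eq:Q} gives
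\begin{equation}\label{eq:star}
\begin{aligned}
\sum_ss^2\tr Z_s^\star&=\sum_k|s_k\lambda_k|\,\Vert Qu_k\Vert^2\le2\nF{Q\Xs}^2+\varepsilon^2\le9\varepsilon^2,\\
\sum_s\tr(Z_s^\star C^2)&\le\nF{CQU}^2\le4 .
\end{aligned}
\end{equation}
So $\theta^\star\in\mathcal K$. Since $\Vert Z_s^\star\Vert\le9\varepsilon^2/s^2$,
\begin{equation}\label{eq:init}
B(\theta^\star|\theta_0)\le\tfrac12\varepsilon^2+9\varepsilon^2\log(9nN)+\varepsilon^2\le10\varepsilon^2\log(9nN).
\end{equation}

For $Z\succeq0$ we have $|\tr(CZ)|\le(\tr Z)^{1/2}(\tr ZC^2)^{1/2}$. Cauchy--Schwarz over $s$ then shows that, for all $\theta\in\mathcal K$ and $C\in\mathcal C$,
\begin{equation}\label{eq:R}
|\ip{C}{X(\theta)-\Xs}|\le2\nF{PC}\nF{M-M^\star}+\sqrt{50}\,\varepsilon+6\varepsilon\le18\varepsilon=:R .
\end{equation}

\subsection{One Step}
Adding a small multiple of $I$ to every $Z_s^\star$ does not change $X(\theta^\star)$, because $\mathbb G=-\mathbb G$. By the slack in \eqref{eq:star}, $\mathcal K$ therefore contains a point whose blocks $Z_s$ are all positive definite. At a point with a singular block, the derivative of $\Phi_t$ toward this point is $-\infty$. So the minimizer $\theta_t=(M_t,(Z_{t,s}))$ has positive definite blocks. First-order optimality now gives
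\[
\Phi_t(\theta)\ge\Phi_t(\theta_t)+B(\theta|\theta_t),\qquad\theta\in\mathcal K .
\]
Let $F_t=\Phi_t(\theta^\star)-\Phi_t(\theta_t)\ge0$. Then $F_1\le B(\theta^\star|\theta_0)$. Using the last display at $\theta=\theta_{t+1}$,
\begin{equation}\label{eq:F}
F_{t+1}-F_t\le\sup_\theta\big[f_t(\theta)-B(\theta|\theta_t)\big]-f_t(\theta^\star),
\end{equation}
where the supremum is over all $M$ and all $Z_s\succeq0$. It separates over the blocks.

The block $M$ contributes exactly
\[
-2\eta e_t\ip{PG_t}{M_t-M^\star}+2\eta^2e_t^2\nF{PG_t}^2
\]
to the right side of \eqref{eq:F}, and $\nF{PG_t}\le2$. For the block $Z_s$, apply Lemma~\ref{lem:trace} with $W=-\eta e_tG_t/s$. Its contribution is at most
\[
-\eta e_t\,s\ip{G_t}{Z_{t,s}-Z_s^\star}+\tfrac12\eta^2e_t^2\tr\big((Z_{t,s}+Z_s^\star)G_t^2\big).
\]
Since $G_t^2\preceq2A_{\alpha_t}^2+2D_{\alpha_t}^2$, the last traces sum to at most $20+16$. With $\Delta_t=X_t-\Xs$ we conclude that
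\begin{equation}\label{eq:step}
F_{t+1}-F_t\le-\eta e_t\ip{G_t}{\Delta_t}+26\eta^2e_t^2=-\eta w_t,\qquad w_t:=e_t\ip{G_t}{\Delta_t}-\tfrac12e_t^2 .
\end{equation}
Summing over $t$ and using \eqref{eq:init}, we obtain the deterministic bound
\begin{equation}\label{eq:sum}
\sum_{t=1}^{m_0}w_t\le520\,\varepsilon^2\log(9nN).
\end{equation}

\subsection{Concentration}
Let $\rho_t=\ip{A_{\alpha_t}}{\Delta_t}$ and $q_t=\ip{D_{\alpha_t}}{\Delta_t}$. Then $e_t=\rho_t-\xi_t$, and
\[
w_t=\tfrac12\rho_t^2+\rho_tq_t-\xi_tq_t-\tfrac12\xi_t^2 .
\]
Write $\E_t$ for expectation given the earlier samples. The matrix $\Delta_t\in\V$ is determined by those samples, so \eqref{eq:pair} yields
\[
\E_tw_t\ge\tfrac12\E_t\rho_t^2+\nF{\Delta_t}^2/\Gamma-\tfrac12\zeta^2 .
\]
By \eqref{eq:R} and $\zeta\le R$, we have $|w_t|\le\frac32R(|\rho_t|+\zeta)\le3R^2$. Put $\tau=1/(9R^2)$. Then $|\tau w_t|\le1/3$ and $\tau^2w_t^2\le\frac\tau2(\rho_t^2+\zeta^2)$. We use $\exp(-x)\le1-x+x^2$ for $|x|\le1$. The terms in $\E_t\rho_t^2$ cancel, leaving
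\[
\E_t\exp(-\tau w_t)\le1-\tau\big(\nF{\Delta_t}^2/\Gamma-\zeta^2\big)\le\exp\big(-\tau(\nF{\Delta_t}^2/\Gamma-\zeta^2)\big).
\]
Hence $\exp\big(\tau\sum_{i\le t}(\nF{\Delta_i}^2/\Gamma-\zeta^2-w_i)\big)$ is a supermartingale starting at $1$. By Markov's inequality and \eqref{eq:sum}, with probability at least $1-\delta$,
\[
\frac1{m_0}\sum_t\nF{\Delta_t}^2\le\Gamma\zeta^2+\frac{\Gamma\varepsilon^2}{m_0}\Big(520\log(9nN)+2916\log\frac1\delta\Big)\le\frac{\varepsilon^2}{16}+\frac{3\varepsilon^2}{16}.
\]
Convexity of the squared norm finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:finish}}\label{app:finish}
\subsection{Injectivity on the Tangent Space}
Let $\T=\T(\Xs)$, $\gamma=1/\Gamma\le1$ and $m=m_1$. For the analysis only, define independent Kaczmarz-type maps on $\T$ by
\[
\mathcal J_tX=X-\tfrac18\mathcal P_\T\big(\ip{A_{\alpha_t}}{X}G_t+\gamma\mathcal P_{\V^\perp}X\big),\qquad G_t=A_{\alpha_t}+D_{\alpha_t}.
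\]
Since $\nF{\mathcal P_\T G_t}^2\le2\nF{G_tU}^2\le8$,
\begin{equation}\label{eq:J}
\nF{X-\mathcal J_tX}^2\le\tfrac14\ip{A_{\alpha_t}}{X}^2+\tfrac{\gamma^2}{32}\nF{\mathcal P_{\V^\perp}X}^2 .
\end{equation}
Applying \eqref{eq:pair} to $\mathcal P_\V X$ gives $\E\ip{X}{X-\mathcal J_tX}\ge\frac18\big(\E\ip{A_{\alpha_t}}{X}^2+\gamma\nF{X}^2\big)$. Therefore
\[
\E\nF{\mathcal J_tX}^2\le(1-\gamma/4+\gamma^2/32)\nF{X}^2\le(1-\gamma/5)\nF{X}^2 .
\]
Let $\Pi_t=\mathcal J_m\cdots\mathcal J_{t+1}$, with $\Pi_m$ the identity. Summing over an orthonormal basis of $\T$ gives $\E\Vert\Pi_t\Vert^2\le n^2(1-\gamma/5)^{m-t}$. By Markov's inequality, with probability at least $1-\delta$,
\[
\Vert\Pi_0\Vert\le\tfrac12,\qquad\sum_{t=1}^m\Vert\Pi_t\Vert^2\le2mn^2/\delta .
\]
Now $X-\Pi_0X=\sum_{t=1}^m\Pi_t(X-\mathcal J_tX)$. Cauchy--Schwarz and \eqref{eq:J} give $\frac14\nF{X}^2\le(2mn^2/\delta)\cdot\frac m4|X|_\Omega^2$. Thus
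\begin{equation}\label{eq:inj}
|X|_\Omega\ge c_0\nF{X}\quad(X\in\T),\qquad\quad|X|_\Omega\le\Theta\nF{X}\quad(X\in\mathcal S(n)).
\end{equation}
The second bound holds because $A_\alpha\in\V$.

\subsection{Quadratic Convergence}
The rest is a standard Gauss--Newton argument; compare the tangent-space estimates in \cite{WCCL}. Let $E=Y_j-\Xs$ and $\varepsilon=\nF{E}\le\varrho<\sigma_r$. Then $Y_j$ has rank exactly $r$. Let $Q$ now denote the orthogonal projection onto its kernel.

From $Q\Xs=-QE$ we get $\Vert QU\Vert\le\varepsilon/\sigma_r$. The two column spaces have equal dimension, so $\Vert Q-(I-UU^T)\Vert\le\varepsilon/\sigma_r$, and hence $\Vert\mathcal P_{\T(Y_j)}-\mathcal P_\T\Vert\le2\varepsilon/\sigma_r$. By \eqref{eq:inj} and $c_0\le\Theta$, every $W\in\T(Y_j)$ satisfies
\[
|W|_\Omega\ge(c_0-4\Theta\varepsilon/\sigma_r)\nF{W}\ge\tfrac12c_0\nF{W}.
\]
The part of $\Xs$ normal to $\T(Y_j)$ is $Q\Xs Q=QE(\Xs)^+EQ$, of norm at most $\varepsilon^2/\sigma_r$. Let $\hat W$ be the minimizer in Line~11. Then $\hat W-\mathcal P_{\T(Y_j)}\Xs$ is the $|\cdot|_\Omega$-orthogonal projection of this normal part onto $\T(Y_j)$. Consequently
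\[
\nF{\hat W-\Xs}\le\Big(\frac{2\Theta}{c_0}+1\Big)\frac{\varepsilon^2}{\sigma_r}\le\frac{3\Theta\varepsilon^2}{c_0\sigma_r}=\frac{3\varepsilon^2}{16\varrho}.
\]
Truncation to rank $r$ at most doubles the error. \qed

\section{Proof of Theorem~\ref{thm:lower}}
We construct a basis whose conditioning hides a factor $h$ of coherence, and then use the coupon-collector argument of \cite{CT}.

Let $s=n/(\mu rh)$, a multiple of $4$. Split the coordinates into pairs. Let $\Pi_+$ and $\Pi_-$ project onto the vectors whose two entries in each pair are equal and opposite, respectively. Choose disjoint sets $I_1,\dots,I_r$ of size $s$, each a union of pairs, and let $U$ have columns $\mathbf 1_{I_k}/\sqrt s$. Put
\[
S=(\Pi_+-UU^T)+h^{-1/2}UU^T+h^{-1}\Pi_-,\qquad\omega_{ij}=S\mathbf e_i\mathbf e_j^T,\qquad\nu_{ij}=S^{-1}\mathbf e_i\mathbf e_j^T .
\]
Then $H=S^2\otimes I$, so $\kappa_H=h^2$. The diagonal entries of $\Pi_+-UU^T$ are at least $1/4$, and those of $\Pi_-$ equal $1/2$. Hence
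\[
\tfrac14\le\nF{\omega_{ij}}^2\le1,\qquad\tfrac12h^2\le\nF{\nu_{ij}}^2\le h^2,
\]
and $h/3\le\chi\le h$.

Partition the column indices into $r$ classes of size $n/r$, and let $k(j)$ be the class of $j$. For $z\in\{\pm1\}^n$, let row $j$ of $V_z\in\R^{n\times r}$ have the single nonzero entry $z_j\sqrt{r/n}$, in position $k(j)$. The columns of $V_z$ are orthonormal. Our family is $\{UV_z^T\}$. We have
\[
\nF{\omega_{ij}^TU}^2\le\frac1{hs}=\frac{\mu r}{n},\qquad\nF{\nu_{ij}^TU}^2\le\frac hs=h^2\frac{\mu r}{n},
\]
and $\nF{CV_z}^2=\frac rn\nF{C}^2$ for $C=\omega_{ij},\nu_{ij}$. So every member is $4\mu$-incoherent.

The coefficient $\ip{\omega_{ij}}{UV_z^T}=h^{-1/2}(UV_z^T)_{ij}$ is a known multiple of $z_j$, and it vanishes unless $i\in I_{k(j)}$. Thus $z_j$ is revealed only by a sample in $I_{k(j)}\times\{j\}$. These $n$ sets are disjoint, and each has probability $q=s/n^2=1/(\mu rhn)$.

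Let $Z$ count the sets that receive no sample. Then $\E Z=n(1-q)^m\ge n\exp(-2qm)\ge\sqrt n$. Since $(1-2q)^m\le(1-q)^{2m}$, we also have $\operatorname{Var}Z\le\E Z$. Chebyshev's inequality gives $\mathbb P(Z\le\sqrt n/2)\le4/\sqrt n$. Given the data, the $Z$ unseen signs are independent and uniform. Any estimator is therefore correct with probability at most $\E2^{-Z}\le4/\sqrt n+2^{-\sqrt n/2}$. \qed

\section{Proof of Theorem~\ref{thm:nnm}}
Split the indices into groups of size $b$. Let $\mathcal B$ be the orthogonal projection that replaces each $b\times b$ block of a matrix by its average. With $E_{ij}=\mathbf e_i\mathbf e_j^T$, put
\[
\omega_{ij}=E_{ij}-(1-b^{-1/2})\mathcal BE_{ij},\qquad\nu_{ij}=E_{ij}+(b^{1/2}-1)\mathcal BE_{ij}.
\]
These bases are dual, and $H$ has eigenvalues $1$ and $1/b$. Since $\nF{\mathcal BE_{ij}}=1/b$, we have $\nF{\omega_{ij}}^2\in[3/4,1]$ and $\nF{\nu_{ij}}^2\in[1,5/4]$. So $\chi\le2$.

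Let $\Xs=UV^T$, where $U$ and $V$ have orthonormal columns that are constant on the groups, and rows of squared norm $r/n$. Such matrices exist because $br$ divides $n$. Then $\nF{E_{ij}V}=\sqrt{r/n}$ and $\nF{(\mathcal BE_{ij})V}=\sqrt{r/(bn)}$. Hence $\nF{CV}^2\le4r/n$ for $C=\omega_{ij},\nu_{ij}$. The same holds for $C^TU$, so $\Xs$ is $6$-incoherent.

The observed coefficients are $b^{-1/2}\Xs_{ij}$. We build a competitor $X'$ block by block. Consider a block on which $\Xs$ equals $x$ and which contains $d$ distinct sampled positions.
\begin{itemize}
\item If $d\le b^2/2$, put $b^{-1/2}x$ at the sampled positions. At the others put the constant that makes the block sum zero. The squared norm of this block is at most $2dx^2/b$.
\item If $d>b^2/2$, keep the block of $\Xs$.
\end{itemize}
In both cases $X'$ reproduces the observed coefficients.

Let $p=m/n^2$, so that $p\le1/16$ and $\E d\le pb^2$. Any $\ell$ given positions are all sampled with probability at most $p^\ell$. Therefore
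\[
\mathbb P(d>b^2/2)\le2^{b^2}p^{b^2/2}\le16p\,2^{-b^2}\le2p/b .
\]
Summing over blocks gives $\E\nF{X'}^2\le(4p/b)\nF{\Xs}^2=4pr/b$. By Markov's inequality, $\nF{X'}^2<r^2/n$ with probability at least $1-4m/(bnr)\ge3/4$. On this event $\Vert X'\Vert_*\le\sqrt n\,\nF{X'}<r=\Vert\Xs\Vert_*$. \qed

\section{Supporting Lemmas}
\begin{lemma}\label{lem:trace}
Let $Z\succ0$, $Z^\star\succeq0$ and $W\in\mathcal S(n)$. Then
\begin{multline*}
\sup_{Z'\succeq0}\big[\ip{\psi(W)}{Z'}-\tr(Z'\log Z'-Z'\log Z-Z'+Z)\big]-\ip{\psi(W)}{Z^\star}\\
\le\ip{W}{Z-Z^\star}+\tfrac12\tr\big((Z+Z^\star)W^2\big).
\end{multline*}
\end{lemma}
\begin{proof}
The bracket is concave in $Z'$ and stationary at $Z'=\exp(\log Z+\psi(W))$. Its supremum is therefore $\tr\exp(\log Z+\psi(W))-\tr Z$. The Golden--Thompson inequality $\tr\exp(X+Y)\le\tr(\exp X\exp Y)$ for symmetric $X,Y$ \cite[Sec.~IX.3]{Bha} bounds this by $\tr(Z(W+W^2/2))$.

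Next, $(1+x+x^2/2)(1-x+x^2/2)\ge1$ for all real $x$. So $\psi(x)\ge-\log(1-x+x^2/2)\ge x-x^2/2$. Thus $\psi(W)\succeq W-W^2/2$, which bounds the remaining term.
\end{proof}

\begin{lemma}\label{lem:haar}
Fix a basis, and let the range of $U$ be a uniformly random $r$-dimensional subspace of $\R^n$ or $\mathbb C^n$. With probability at least $1-\delta$, \eqref{eq:inc} holds with $\mu r\lesssim r+\log(n/\delta)$.
\end{lemma}
\begin{proof}
A $1$-Lipschitz function on $SO(n)$ or $U(n)$, with the Frobenius metric and Haar measure, exceeds its mean by $t$ with probability at most $\exp(-(n-2)t^2/24)$ \cite[Thm.~5.17]{Mec}. The function $\nF{CU}/\nF{C}$ is $1$-Lipschitz and has mean at most $\sqrt{r/n}$. Take a union bound over the $2L\le2n^2$ matrices $C$.
\end{proof}

\begin{lemma}\label{lem:gabor}
Let $n\ge7$ be prime and let $g$ be uniform on the unit sphere of $\mathbb C^n$. Almost surely, $\{S_\alpha gg^*S_\alpha^*\}$ is a basis of the Hermitian matrices with $\kappa_H\ge n$. With probability $1-\mathcal O(1/\log n)$ it satisfies $\chi\lesssim\log n$.
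\end{lemma}
\begin{proof}
The matrices $S_\beta/\sqrt n$ are an orthonormal basis of $\mathbb C^{n\times n}$. Conjugation by $S_\alpha$ multiplies $S_\beta$ by a character of $\alpha$, and distinct $\beta$ give distinct characters. So $H$ is a convolution on $\mathbb Z_n^2$ with eigenvalues $h_\beta=n|g^*S_\beta g|^2$. Their mean is $1$ and $h_0=n$. They are nonzero almost surely, so $\kappa_H\ge n$ and $\chi^2=n^{-2}\sum_\beta h_\beta^{-1}$.

Write $g=z/\Vert z\Vert$ with $z$ standard complex Gaussian, and put $v_\beta=n^{-1/2}z^*S_\beta z$. Outside an event of probability $\mathcal O(1/n)$ we have $\Vert z\Vert^2\le2n$, and then $h_\beta\ge|v_\beta|^2/4$.

For $\beta\ne0$, the eigenvalues of $S_\beta$ are the $n$-th roots of unity times a common phase. Up to that phase, $v_\beta$ has the law of $n^{-1/2}\sum_j\exp(2\pi ij/n)E_j$, with independent standard exponentials $E_j$. For any $t\in\R^2$, the squared cosines of the angles between $t$ and these roots average $1/2$. So at least $n/3$ of them are at least $1/4$. The characteristic function of $v_\beta$ is therefore at most $(1+|t|^2/(4n))^{-n/6}$ in modulus. Its integral is bounded uniformly in $n\ge7$. Hence $v_\beta$ has a bounded density, and $\mathbb P(|v_\beta|^2\le u)\lesssim u$.

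It follows that $|v_\beta|^{-2}\le n^3$ for all $\beta\ne0$ with probability $1-\mathcal O(1/n)$, and that $\E\min\{|v_\beta|^{-2},n^3\}\lesssim\log n$. Markov's inequality gives $\chi^2\lesssim\log^2n$ with the stated probability.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Gross} D. Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{TL1} A. Tasissa and R. Lai, ``Exact reconstruction of Euclidean distance geometry problem using low-rank matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{SCT} C. Smith, H. Cai, and A. Tasissa, ``Riemannian optimization for non-convex Euclidean distance geometry with global recovery guarantees,'' preprint, 2024.
\bibitem{LiSun} Y. Li and X. Sun, ``Euclidean distance matrix completion via asymmetric projected gradient descent,'' arXiv:2504.19530, 2025.
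\bibitem{Chen} Y. Chen, ``Incoherence-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{CLY} J.-F. Cai, X. Lu, and J. You, ``Near-optimal nonconvex matrix completion,'' arXiv:2609.17048, 2026.
\bibitem{CT} E. J. Cand\`es and T. Tao, ``The power of convex relaxation: Near-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{LT} S. Lichtenberg and A. Tasissa, ``A dual basis approach to multidimensional scaling,'' \emph{Linear Algebra Appl.}, 2024.
\bibitem{TL2} A. Tasissa and R. Lai, ``Low-rank matrix completion in a general non-orthogonal basis,'' arXiv:1812.05786, 2018.
\bibitem{LBJ} K. Lee, Y. Bresler, and M. Junge, ``Oblique pursuits for compressed sensing,'' arXiv:1207.2681, 2012.
\bibitem{KG} R. Kueng and D. Gross, ``RIPless compressed sensing from anisotropic measurements,'' arXiv:1205.1423, 2012.
\bibitem{Nes} Y. Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Math. Program.}, vol. 120, 2009.
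\bibitem{TRW} K. Tsuda, G. R\"atsch, and M. K. Warmuth, ``Matrix exponentiated gradient updates for on-line learning and Bregman projection,'' \emph{J. Mach. Learn. Res.}, vol. 6, 2005.
\bibitem{HKS} E. Hazan, S. Kale, and S. Shalev-Shwartz, ``Near-optimal algorithms for online matrix prediction,'' in \emph{Proc. COLT}, 2012.
\bibitem{Cat} O. Catoni, ``Challenging the empirical mean and empirical variance: A deviation study,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 48, 2012.
\bibitem{Min} S. Minsker, ``Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries,'' \emph{Ann. Statist.}, vol. 46, 2018.
\bibitem{ANW} A. Agarwal, S. Negahban, and M. J. Wainwright, ``Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions,'' in \emph{Proc. NIPS}, 2012.
\bibitem{JM} A. Javanmard and A. Montanari, ``Confidence intervals and hypothesis testing for high-dimensional regression,'' \emph{J. Mach. Learn. Res.}, vol. 15, 2014.
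\bibitem{CMS} G. Chandrasekaran, R. Meka, and K. Stavropoulos, ``Sparse linear regression is easy on random supports,'' arXiv:2511.06211, 2025.
\bibitem{WCCL} K. Wei, J.-F. Cai, T. F. Chan, and S. Leung, ``Guarantees of Riemannian optimization for low rank matrix recovery,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 37, 2016.
\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Mec} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\end{thebibliography}
\end{document}
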